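# Necessary variance and a sharp collaboration threshold for non-convex personalized distributed learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a client can accelerate its training with the stochastic gradients of $N-1$ heterogeneous peers, when the losses satisfy $\|\nabla R_j-\nabla R_k\|^2\le b_{jk}^2+c_{jk}\|\nabla R_j\|^2$. Philippenko et al. (2025) bound the gain through a *sufficient variance*, which discards every peer whose multiplicative constant is at least $1$. We determine how far this guarantee can be improved without convexity. We introduce a *necessary variance*, defined by placing the clients in the plane, and show that it gives the minimax noise term for every symmetric heterogeneity matrix, up to universal factors in the rate and in the precision. It is attained by `All-for-one` with fixed weights, and it can be of order $N$ times smaller than the sufficient variance. When $b=0$ and all pairs share a constant $c$, the optimal speed-up is $\Theta(1+N(2-c)_+^2)$, both for smooth losses and under the Polyak–Łojasiewicz condition. The collaboration threshold is therefore exactly $2$. Our lower bounds hold for all randomized algorithms, even when all clients have the same minimizers.

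## 1 Introduction

In personalized distributed learning, a client borrows stochastic gradients from its peers to reduce the noise in its own updates. These gradients belong to other losses, so some peers must be left out. This raises two questions: how dissimilar can a useful peer be, and how much is it worth?

Formally, $N$ clients hold losses $R_1,\dots,R_N:\mathbb R^d\to\mathbb R$. At iteration $t$, client $k$ can compute one unbiased stochastic gradient $g_k^t$, of variance at most $\sigma_k^2$. We call client $1$ the *target*. The `All-for-one` algorithm [2, 3] updates its model by

$$\theta^t=\theta^{t-1}-\eta\sum_{k=1}^N\alpha_k\,g_k^t(\theta^{t-1}).$$

Philippenko et al. [1] analyze this update under an affine heterogeneity assumption with constants $(b_{jk},c_{jk})$. At a squared gradient level $\varepsilon$, write $\omega_{jk}=b_{jk}^2/\varepsilon+c_{jk}$. Their rates are those of SGD with a *sufficient variance*. Its smallest version, given by their continuous criterion, is

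$$\sigma_{\rm suf}^2(\varepsilon)=\Big(\sum_k\frac{(1-\omega_{1k})_+^2}{\sigma_k^2}\Big)^{-1}.$$

(Our $\varepsilon$ plays the role of $2\mu\varepsilon$ in the proof of their Lemma 2.)

This quantity ignores every peer with $c_{1k}\ge1$, and it uses only one row of a matrix that constrains all pairs. Its optimality is discussed in [1] only for $c=0$. We show that both restrictions can cost a factor of order $N$, and we identify the quantity that replaces it.

**Related works.** Even et al. [2] prove lower bounds for collaboration with convex losses and additive heterogeneity. Chayti et al. [3] analyze weighted averaging under the first row of the affine assumption, and their guarantee for it also stops growing with $N$ beyond $c=1$. Hashemi et al. [4] select peers by gradient inner products. They and Werner et al. [5] prove upper bounds for clusters that share their stationary points. Kiselman and Levy [6] choose weights by minimizing a convergence bound for the target. Tyurin [7] proves negative results under similarity for a different problem, the asynchronous minimization of the average loss.

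For a single client, the optimal rates are known for smooth losses [8, 9] and under Polyak–Łojasiewicz (PL) conditions [10, 11, 12]. Our contribution is the dependence on the peers. From [8, 9] we borrow the idea of a chain whose links must be discovered in order, each discovery being slowed by noise. Comparison with a Gaussian reference oracle is used in [13], and a chain of hidden balls appears in the zeroth-order lower bound of [14]. Locating a threshold in $c$ requires an additional property: exact control of the norms and angles of $N$ gradient fields.

**Contributions.**

- We define the necessary variance $\sigma_{\rm nec}^2$ and give fixed weights with which `All-for-one` attains it (Theorem 1).
- We prove a lower bound for every heterogeneity matrix (Theorem 2). It has the same noise term whenever the matrix is symmetric, and the useful peers are then described by shortest paths of length less than $\pi/2$.
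- We show that $\sigma_{\rm suf}^2$ is optimal when only the target's row is constrained. Any improvement on [1] must therefore use the other rows.
- For a uniform constant $c$, we prove that the optimal speed-up is $\Theta(1+N(2-c)_+^2)$, even for PL losses with common minimizers (Theorem 3).

Section 2 gives the setting and the key lemma. Section 3 states the general bounds, and Section 4 applies them to three heterogeneity patterns. Section 5 discusses limitations. The lower bounds are proved in the supplementary material.

## 2 Mathematical background: a key alignment lemma

Each loss $R_k$ attains its minimum $R_k^\star$. Training starts at $\theta^0=0$, and $R_1(0)-R_1^\star\le\Delta$. We use the assumptions of [1].

**Assumption 1 (Smoothness).** Every $\nabla R_k$ is $\beta$-Lipschitz.

**Assumption 2 (Bounded variance).** Given the past and the query points, the clients' answers are independent and unbiased. The answer of client $k$ has variance at most $\sigma_k^2$, where $\sigma_k>0$.

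**Assumption 3 (Bounded heterogeneity).** For all $j,k\in[N]$ and $\theta\in\mathbb R^d$,
$$\|\nabla R_j(\theta)-\nabla R_k(\theta)\|^2\le b_{jk}^2+c_{jk}\|\nabla R_j(\theta)\|^2 .$$

The diagonal constants are zero. For $j\ne1$ we allow $b_{jk}=\infty$, which removes the constraint. The next assumption is used only where stated.

**Assumption 4 (PL condition).** For some $0<\mu\le\beta$ and every $k$, $\|\nabla R_k\|^2\ge2\mu(R_k-R_k^\star)$.

An *algorithm* knows the dimension and all these constants, and may be randomized. At each iteration it sends one arbitrary point to each client, possibly a different point to each, and receives one stochastic gradient from each. After $T$ iterations it returns a point $\hat\theta$. Its guarantee must hold on all instances, in every dimension.

**Definition 1 (Profiles and necessary variance).** A *profile* at precision $\varepsilon$ is a vector $z\in\mathbb C^N$ with non-negative real and imaginary parts such that

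$$z_1=1,\qquad |z_j-z_k|^2\le b_{jk}^2/\varepsilon+c_{jk}|z_j|^2\quad\text{for all }j,k. \tag{1}$$

The *necessary variance* is
$$\sigma_{\rm nec}^2(\varepsilon)=\Big(\min_{z}\sum_k\frac{(\operatorname{Re}z_k)^2}{\sigma_k^2}\Big)^{-1}.$$

Profiles form a compact set containing $(1,\dots,1)$, so the minimum exists. Let $z^\star$ be a minimizer for which $M(\varepsilon):=\max_k|z_k^\star|$ is smallest. We set

$$\alpha_k=\frac{\sigma_{\rm nec}^2(\varepsilon)}{\sigma_k^2}\operatorname{Re}z_k^\star,\qquad B=\sum_k\alpha_k\big(1+\sqrt{\omega_{1k}}\big). \tag{2}$$

Then $\sum_k\alpha_k^2\sigma_k^2=\sigma_{\rm nec}^2(\varepsilon)$.

One should read $z_k$ as the gradient of client $k$ in units of the target's gradient. Its real part is the component that helps the target. The next lemma shows that two dimensions capture the worst case.

**Lemma 1 (Alignment).** *Let $v_1,\dots,v_N$ be vectors of a real Hilbert space with $\|v_j-v_k\|^2\le b_{jk}^2+c_{jk}\|v_j\|^2$ for all $j,k$, and $\|v_1\|^2\ge\varepsilon$. Then $v_\alpha=\sum_k\alpha_kv_k$ satisfies*
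$$\langle v_1,v_\alpha\rangle\ge\|v_1\|^2,\qquad\|v_\alpha\|\le B\|v_1\|.$$

*Proof.* Divide all vectors by $\|v_1\|$. They now satisfy the inequalities in (1), so $\|v_k\|\le1+\sqrt{\omega_{1k}}$. This gives the second claim.

The map
$$v\mapsto|\langle v,v_1\rangle|+\mathrm i\,\|v-\langle v,v_1\rangle v_1\|$$
preserves norms and does not increase distances. It therefore sends any such normalized family to a profile.

The constraints are linear in squared norms. Hence, for $t\in[0,1]$, the vectors $(\sqrt t\,v_k,\sqrt{1-t}\,z_k^\star)$ form another such family, in the direct sum with $\mathbb R^2$. With $a_k=\langle v_k,v_1\rangle$ and $a_k^\star=\operatorname{Re}z_k^\star$, it follows that
$$t\mapsto\sum_k\big(ta_k+(1-t)a_k^\star\big)^2/\sigma_k^2$$
is minimal at $t=0$. Its derivative there is non-negative, which is the inequality $\sum_k\alpha_ka_k\ge1$. ∎

## 3 Necessary variance and minimax rates

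We first show that the necessary variance is attainable.

**Theorem 1 (Upper bound).** *Under Assumptions 1–3, run `All-for-one` with the weights (2).*

*(i) Take $\eta=\beta^{-1}(B^2+\sigma_{\rm nec}^2(\varepsilon)/\varepsilon)^{-1}$, and draw $\hat\theta$ uniformly from $\theta^0,\dots,\theta^{T-1}$. Then $\mathbb E\|\nabla R_1(\hat\theta)\|^2\le\varepsilon$ as soon as*
$$T\ge\frac{2\beta\Delta}{\varepsilon}\Big(B^2+\frac{\sigma_{\rm nec}^2(\varepsilon)}{\varepsilon}\Big).$$

*(ii) Suppose that $b=0$, that $R_1$ is $\mu$-PL and that $\varepsilon\le\Delta/2$. A piecewise constant step-size gives $\mathbb E[R_1(\theta^T)]-R_1^\star\le\varepsilon$ with*
$$T=O\Big(\frac\beta\mu\Big(B^2\ln\frac\Delta\varepsilon+\frac{\sigma_{\rm nec}^2}{\mu\varepsilon}\Big)\Big).$$

*Proof.* (i) Regard $v_k=\nabla R_k(\hat\theta)$ as elements of the Hilbert space of square-integrable random vectors. By Assumption 3 they satisfy the pairwise inequalities of Lemma 1. Summing the smoothness inequality over the iterations gives
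$$\eta\langle v_1,v_\alpha\rangle\le\frac\Delta T+\frac{\beta\eta^2}2\big(\|v_\alpha\|^2+\sigma_{\rm nec}^2(\varepsilon)\big).$$
If $\|v_1\|^2>\varepsilon$, Lemma 1 yields $\eta\|v_1\|^2\le\Delta/T+\frac\eta2\|v_1\|^2$. Then $\|v_1\|^2\le2\Delta/(\eta T)\le\varepsilon$, a contradiction.

(ii) When $b=0$, the weights do not depend on $\varepsilon$ and the conclusions of Lemma 1 hold at every point. Applying the lemma to equal vectors shows that $B\ge1$. For $\eta\le1/(\beta B^2)$, the expected excess loss $\varepsilon^t$ satisfies
$$\varepsilon^t\le(1-\eta\mu)\varepsilon^{t-1}+\beta\eta^2\sigma_{\rm nec}^2/2 .$$
With $\eta=\beta^{-1}(B^2+\sigma_{\rm nec}^2/(\mu r))^{-1}$, it drops from at most $2r$ to at most $r$ within $\lceil\ln4/(\eta\mu)\rceil$ iterations. Sum over $r=\Delta/2,\Delta/4,\dots$ until $r\le\varepsilon$. ∎

Our first lower bound shows that no algorithm can do better than the worst profile allows.

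**Theorem 2 (Lower bound for any heterogeneity matrix).** *There is a universal constant $C$ with the following property. Fix any $N$, $(b_{jk})$, $(c_{jk})$ and $(\sigma_k)$. Let $M=M(C\varepsilon)$ and assume $\beta\Delta\ge CM^2\varepsilon$. Every algorithm that guarantees $\mathbb E\|\nabla R_1(\hat\theta)\|^2\le\varepsilon$ under Assumptions 1–3 needs*
$$T\ge\frac{\beta\Delta}{CM^2\varepsilon}\Big(1+\frac{\sigma_{\rm nec}^2(C\varepsilon)}{\varepsilon}\Big).$$

The proof is in Appendix B.1. The factor $M$ disappears in the main cases.

**Property 1.** *If $b$ and $c$ are symmetric, then $M(\varepsilon)=1$ for every $\varepsilon$.*

*Proof.* Project a profile onto the unit disc. Real parts do not increase, so it suffices to check (1). By symmetry, only the constraint with $|z_j|\le|z_k|$ matters.

If $|z_j|\le1$, the right-hand side is unchanged and the projection does not increase the left-hand side. If $|z_j|>1$, the two projected points are also the projections of $z_j/|z_j|$ and $z_k/|z_j|$. Their squared distance is thus at most $|z_j-z_k|^2/|z_j|^2\le\omega_{jk}$, and both have modulus one. ∎

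For symmetric heterogeneity, the noise term of the minimax complexity is therefore $\beta\Delta\sigma_{\rm nec}^2/\varepsilon^2$. The two bounds evaluate $\sigma_{\rm nec}^2$ at precisions that differ by a universal factor, as in [2]. This makes no difference when $b=0$.

## 4 Application with three heterogeneity patterns

**Only the target's row is constrained.** Every profile satisfies
$$\operatorname{Re}z_k\ge(1-\sqrt{\omega_{1k}})_+\ge\tfrac12(1-\omega_{1k})_+ .$$
Hence $\sigma_{\rm nec}^2\le4\sigma_{\rm suf}^2$ for every matrix. If the other rows are unconstrained, the real profile $z_k=(1-\sqrt{\omega_{1k}})_+$ is optimal. Then $M=1$ and
$$\sigma_{\rm suf}^2\le\sigma_{\rm nec}^2\le4\sigma_{\rm suf}^2 .$$
By Theorem 2, the variance of the continuous criterion of [1] is optimal in this case, including its quadratic behavior near $\omega_{1k}=1$.

**Symmetric heterogeneity.** Give the edge $\{j,k\}$ the length
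$$\vartheta_{jk}=\arccos\big((1-\omega_{jk}/2)_+\big).$$
Let $\delta_k$ be the shortest-path distance from $1$ to $k$, truncated at $\pi/2$. Define
$$\sigma_{\rm path}^2(\varepsilon)=\Big(\sum_k\frac{\cos^2\delta_k}{\sigma_k^2}\Big)^{-1}.$$

**Property 2.** *If $b$ and $c$ are symmetric, then*
$$e^{-\pi}\sigma_{\rm nec}^2(e^\pi\varepsilon)\le\sigma_{\rm path}^2(\varepsilon)\le\sigma_{\rm nec}^2(\varepsilon).$$

The proof is in Appendix B.3. The cluster that matters is thus the ball of radius $\pi/2$ around the target.

For example, take $b=0$ and equal variances. Link client $2$ to every other client with constant $1/2$, and give all other pairs the constant $4$. The sufficient cluster of [1] is $\{1,2\}$. Yet $\cos\delta_k=1/8$ for every $k\ge3$, so the optimal speed-up is of order $N$.

**Uniform multiplicative heterogeneity.** Suppose now that

$$b_{jk}=0,\qquad c_{jk}=c\quad(j\ne k),\qquad\sigma_k=\sigma, \tag{3}$$

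and set $S=1+N(2-c)_+^2$.

**Property 3.** *Under (3), $\sigma_{\rm nec}^2=\sigma^2/(1+(N-1)a^2)$, where $a=1/(1+\sqrt c)$ if $c\le1$ and $a=(1-c/2)_+$ if $c\ge1$. In particular, $\sigma_{\rm nec}^2=\Theta(\sigma^2/S)$. Moreover, $B^2\le6N\sigma_{\rm nec}^2/\sigma^2$.*

Theorem 2 does not settle this case completely. Like the rates of [1], it involves only the target's initial excess loss, and its hard instance starts the peers far from their minima. Under (3), all clients have the same stationary points. If the peers start close to their minima, one could hope to let them solve their own problems together and hand over the solution. The next theorem shows that this brings no further gain, even under the PL condition.

**Theorem 3 (The threshold is 2).** *There is a universal constant $C$ such that the following holds under Assumptions 1–3 and (3), for every $N$ and $c\ge0$. The algorithm may be promised that all clients have the same minimizers and that $R_k(0)-R_k^\star\le\Delta$ for every $k$.*

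*(i) If $\beta\Delta\ge C\varepsilon$, guaranteeing $\mathbb E\|\nabla R_1(\hat\theta)\|^2\le\varepsilon$ requires*
$$T\ge\frac{\beta\Delta}{C\varepsilon}\Big(1+\frac{\sigma^2}{S\varepsilon}\Big).$$

*(ii) Under Assumption 4, with $\beta\ge C\mu$ and $\Delta\ge48\varepsilon$, guaranteeing $\mathbb E[R_1(\hat\theta)]-R_1^\star\le\varepsilon$ requires*
$$T\ge\frac{\beta}{C\mu}\Big(1+\frac{\sigma^2}{S\mu\varepsilon}\Big).$$

The proof is in Appendix B.2. By Property 3, Theorem 1 matches (i) up to a universal factor when $\sigma^2\ge N\varepsilon$. It matches (ii) when $\sigma^2\ge N\mu\varepsilon\ln(\Delta/\varepsilon)$. Both conditions hold for all small enough $\varepsilon$.

*Table 1: Order of the speed-up over local training under (3), for small $\varepsilon$.*

| | $c<1$ | $1\le c<2$ | $c\ge2$ |
|---|---|---|---|
| Guarantee of [1] | $1+N(1-c)^2$ | $1$ | $1$ |
| Minimax, smooth or PL | $N$ | $1+N(2-c)^2$ | $1$ |

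**Remark 1 (PL is not strong convexity).** The two settings receive the same guarantee in [1], but their optimal speed-ups differ. Suppose that (3) holds and that all losses are strongly convex. Integrating $\|\nabla R_1\|\le(1+\sqrt c)\|\nabla R_k\|$ along the gradient flow of $R_k$ gives
$$R_1-R_1^\star\le(1+\sqrt c)(R_k-R_k^\star).$$
The average loss is strongly convex and has the common minimizer. SGD on it therefore has a linear speed-up for every fixed $c$ (see also [2]). For PL losses, Theorem 3 leaves only a constant factor at $c=2$.

## 5 Conclusion

For smooth non-convex losses with symmetric heterogeneity, the value of collaboration is given by a planar program, which shortest paths solve up to constants. The sufficient variance is optimal for one row of constraints, but it can lose a factor of order $N$ on a full matrix. Under uniform multiplicative heterogeneity, collaboration helps for $c<2$ and no further.

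**Broader impact.** Our results are theoretical. They indicate that comparing each peer only with the target can exclude useful participants. They also show that sharing all minimizers does not by itself make collaboration worthwhile.

**Limitations and open directions.** First, the bounds match when noise dominates, and we do not know whether the factor $B^2$ in the noiseless term is needed. Second, general asymmetric matrices leave a gap of $M^2$. Third, the lower bounds are dimension-free and concern algorithms that see one stochastic gradient per sample. They do not cover access to exact similarity ratios.

Finally, the rate for general matrices remains open under the PL condition, or when all initial excess losses are bounded. It can then be better than the necessary variance predicts. For instance, take $b=0$, equal variances and $N-1$ identical peers with $c_{1k}=c_{k1}=2$. Then $\sigma_{\rm nec}=\sigma$, but the peers can find a stationary point together.

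## References

[1] C. Philippenko, B. Le Bars, K. Scaman, L. Massoulié. Adaptive collaboration for online personalized distributed learning with heterogeneous clients. arXiv:2507.06844, 2025.

[2] M. Even, L. Massoulié, K. Scaman. On sample optimality in personalized collaborative and federated learning. NeurIPS, 2022. See also arXiv:2201.13097.

[3] E. M. Chayti, S. P. Karimireddy, S. U. Stich, N. Flammarion, M. Jaggi. Linear speedup in personalized collaborative learning. arXiv:2111.05968, 2021.

[4] D. Hashemi, L. He, M. Jaggi. CoBo: Collaborative learning via bilevel optimization. arXiv:2409.05539, 2024.

[5] M. Werner, L. He, M. Jordan, M. Jaggi, S. P. Karimireddy. Provably personalized and robust federated learning. TMLR, 2023.

[6] Y. Kiselman, K. Y. Levy. SP-CACW: Convergence-aware client weighting for selfish personalized learning. arXiv:2606.29322, 2026.

[7] A. Tyurin. Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult. arXiv:2609.17483, 2026.

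[8] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[9] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[10] P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. COLT, 2023.

[11] S. Masiha, N. Kiyavash, P. Thiran. Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions. arXiv:2606.28278, 2026.

[12] W. Ou, X. Wang. Tight heavy-tailed complexity bounds for optimizing Polyak–Łojasiewicz objectives. arXiv:2609.03990, 2026.

[13] E. M. Saad, W.-C. Lee, F. Orabona. New lower bounds for stochastic non-convex optimization through divergence decomposition. arXiv:2502.14060, 2025.

[14] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275, 2026.

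---

# Supplementary material

Appendix A builds the chain used in both lower bounds, and Appendix B contains the remaining proofs. All $O(1)$ terms are universal constants. We fix $\Lambda=100$ and $A=500$.

## A A chain of hidden keys

The chain is made of distances to hidden points. A distance function has a gradient of norm exactly one, which lets us meet Assumption 3 with no slack.

### A.1 Geometry

Fix integers $K,n,m\ge1$. A point $x$ consists of blocks $x_{l,s}\in\mathbb R^m$, indexed by a *link* $l\in[K]$ and by $s\in[n]$. Each block has a *key* $u_{l,s}$, drawn independently and uniformly from the ball of radius $14$. Set

$$\rho_{l,s}=\|x_{l,s}-u_{l,s}\|,\qquad h_l=\Big(\sum_s(7-\rho_{l,s})_+^2\Big)^{1/2},\qquad w=\Big(\sum_{l,s}(\|x_{l,s}\|-14)_+^2\Big)^{1/2}.$$

We say that $x$ *touches* the key $u_{l,s}$, and the link $l$, if $\rho_{l,s}\le7$. Let $\ell(x)$ be the first $l$ with $h_l<3$, or $K+1$ if there is none.

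Let $q(h)=9-h^2/2$ on $[0,3]$ and $q(h)=(6-h)_+^2/2$ on $[3,\infty)$. Fix a $C^\infty$ function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, with $|\chi'|\le2$. Define

$$Q=\frac{w^2}2+\sum_lq(h_l),\qquad D=\Big(w^2+\sum_lq'(h_l)^2\Big)^{1/2},$$

$$P_s=\chi(D)\,\rho_{\ell(x),s}\,\mathbb 1\{\ell(x)\le K\},\qquad Z=\chi(D)\,\mathbb 1\{\ell(x)=K+1\}.$$

Every point is of one of three types:

- *steep* if $D>1$;
- *flat* if $D\le1$ and $\ell(x)\le K$;
- *final* if $D\le1$ and $\ell(x)=K+1$.

Note that $Q(0)\le9K$, and that $Q=P_s=0$ at $x=u$. A point that touches at most $r$ links has $Q\ge9(K-r)$. A final point touches every link.

**Lemma 2.** *For every choice of keys:*

1. *$Q$, $P_s$ and $Z$ are $O(1)$-smooth. Moreover $0\le P_s\le31$, $\|\nabla P_s\|\le\Lambda$ and $\|\nabla Z\|\le3$.*
2. *$\|\nabla Q\|\ge D$ and $\big|Q-9\,\#\{l:h_l<3\}\big|\le D^2/2$.*
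3. *At a flat point, the $\nabla P_s$ are orthonormal, $\langle\nabla Q,\nabla P_s\rangle\ge0$, $Z=0$ and $\nabla Z=0$.*
4. *At a final point, $P_s=0$, $Z=1$, $\nabla P_s=\nabla Z=0$ and $Q\le1/2$.*
5. *Every convex combination $P$ of the $P_s$ satisfies $AQ+P\le9AK+31+\|A\nabla Q+\nabla P\|^2$.*

*Proof.* **Item 1.** It suffices to bound the smoothness constant locally. On $\{h_l<6.5\}$, every $\rho_{l,s}$ exceeds $1/2$. There, $h_l^2$ is a sum over separate blocks of locally $O(1)$-smooth functions, and $\|\nabla(h_l^2)\|=2h_l$. Hence $q(h_l)$ is locally $O(1)$-smooth on each of three open sets that cover the space:

- on $\{h_l<3\}$ it equals $9-h_l^2/2$;
- on $\{2<h_l<6.5\}$, $h_l$ is locally $O(1)$-smooth with a unit gradient;
- on $\{h_l>6\}$ it vanishes.

Different links use different variables, and $w^2/2$ is half the squared distance to a convex set. So $Q$ is $O(1)$-smooth.

On the open set $\{D<3\}$, no $h_l$ equals $3$. The set $\{l:h_l<3\}$, and hence $\ell(x)$, is locally constant there, and
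$$D^2=w^2+\sum_{h_l<3}\big(18-2q(h_l)\big)+\sum_{h_l>3}2q(h_l).$$
Thus $D^2$ is locally $O(1)$-smooth there, with $\|\nabla(D^2)\|\le2\sqrt2\,D$. Since $\chi$ is constant on $[0,1]$, $\chi(D)$ is locally $O(1)$-smooth, with a gradient of norm at most $3$.

If also $\ell(x)\le K$, then $4<\rho_{\ell(x),s}\le14+w+14\le31$. The claims on $P_s$ and $Z$ follow on $\{D<3\}$. Both functions vanish on $\{D>2\}$.

**Items 2–4.** Let $\mathbf e_{l,s}=(x_{l,s}-u_{l,s})/\rho_{l,s}$. The block $(l,s)$ of $\nabla Q$ is
$$(\|x_{l,s}\|-14)_+\frac{x_{l,s}}{\|x_{l,s}\|}+\frac{|q'(h_l)|}{h_l}(7-\rho_{l,s})_+\,\mathbf e_{l,s},$$
where the second term is zero unless $0<h_l<6$. When $\|x_{l,s}\|\ge14$, we have $\langle x_{l,s},\mathbf e_{l,s}\rangle\ge0$. The two terms therefore have non-negative inner products with each other and with $\mathbf e_{l,s}$. Summing their squared norms gives $\|\nabla Q\|\ge D$.

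The second claim of item 2 holds because $q=9-q'^2/2$ on $[0,3)$ and $q=q'^2/2$ on $[3,\infty)$.

Where $D\le1$, the function $\chi(D)$ equals $1$ and has zero gradient. At a flat point, $\nabla P_s$ is thus $\mathbf e_{\ell(x),s}$ placed in block $(\ell(x),s)$. Items 3 and 4 follow.

**Item 5.** We have $\|A\nabla Q+\nabla P\|\ge\frac A2\|\nabla Q\|$. At steep points this holds because $A\ge2\Lambda$, and elsewhere by items 3 and 4. Combine it with $Q\le9K+w^2/2\le9K+\|\nabla Q\|^2/2$. ∎

### A.2 Information

Give client $k$ an index $s(k)\in[n]$, an amplitude $a_k\ge0$ and a noise level $\varsigma_k>0$. Its *chain oracle* answers the query $x$ with

$$A\nabla Q(x)+a_k\nabla P_{s(k)}(x)+\xi,\qquad\xi\sim\mathcal N\Big(0,\frac{\varsigma_k^2}{m+1}\Pi_k(x)\Big).$$

If $D(x)<3$ and $\ell(x)\le K$, then $\Pi_k(x)$ is the orthogonal projector onto the span of the block $(\ell(x),s(k))$ and the vector $\nabla(D^2)(x)$. Otherwise $\Pi_k(x)=0$. The noise has variance at most $\varsigma_k^2$, and $\nabla P_{s(k)}(x)$ always lies in the range of $\Pi_k(x)$. Put

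$$\mathcal I=\max_s\sum_{k:\,s(k)=s}\frac{a_k^2}{\varsigma_k^2},\qquad t_\star=\frac1{2\Lambda^2\mathcal I}.$$

**Lemma 3.** *Let $m$ be large enough in terms of $K,n,N,T$. For any algorithm run for $T$ iterations on the chain oracles, with probability at least $3/4$, its queries and its output together touch at most $T/\max(1,t_\star)$ links.*

*Proof.* Treat the output as a query of iteration $T+1$. Call an iteration *devoted* to link $l$ if one of its queries has $\ell(x)=l$. Fix a key $u=u_{l,s}$. Let $\mathcal E$ be the event that $u$ is touched, and that at most $t_\star$ of the iterations before its first touch are devoted to $l$. We first show that $\mathcal E$ is unlikely.

Condition on the other keys and on the algorithm's randomness. Define a *reference oracle* by two changes:

- delete the term $(7-\rho_{l,s})_+^2$ from $h_l^2$ in all definitions;
- omit the term $a_k\nabla P_s(x)$ whenever $s(k)=s$ and $\ell(x)=l$.

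This oracle does not depend on $u$. At a point that does not touch $u$, the first change has no effect. The true answer is then the reference answer shifted by
$$v=a_k\nabla P_s(x)\,\mathbb 1\{s(k)=s,\ \ell(x)=l\},$$
which lies in the range of $\Pi_k(x)$.

Stop the run, before the answers arrive, at the first iteration that touches $u$ or is the $(\lfloor t_\star\rfloor+1)$-th one devoted to $l$. The stopped transcript determines $\mathcal E$. For fixed $u$, let $W$ be the likelihood ratio of this transcript under the true law against the reference law.

Each answer multiplies $W$ by a factor whose conditional second moment under the reference law is $\exp((m+1)\|v\|^2/\varsigma_k^2)$. Dividing $W^2$ by the product of these moments gives a martingale of mean one. On every path, the exponents sum to at most $(m+1)\Lambda^2\mathcal It_\star=(m+1)/2$. Hence $\mathbb E_{\rm ref}W^2\le e^{(m+1)/2}$.

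Under the reference law, the queries are independent of $u$. By comparing volumes, each touches $u$ with probability at most $(7/14)^m$. The Cauchy–Schwarz inequality gives
$$\mathbb P(\mathcal E)^2\le(NT+1)\,2^{-m}e^{(m+1)/2},$$
which tends to $0$ as $m\to\infty$. For large $m$, with probability at least $3/4$, none of the $Kn$ events $\mathcal E$ occurs.

In that case, let $t_l$ be the first iteration that touches link $l$. If it exists, it is preceded by at least $\lfloor t_\star\rfloor+1\ge\max(1,t_\star)$ iterations devoted to $l$. For $l\ge2$, each of these touches link $l-1$, so none comes before $t_{l-1}$. By induction, $t_l\ge1+l\max(1,t_\star)$. We conclude because $t_l\le T+1$. ∎

### A.3 Scaling

Given $L$-smooth functions $F_k$, a scale $\nu>0$ and an origin $o$, set

$$R_k(\theta)=\frac{\nu^2L}\beta\,F_k\Big(o+\frac\beta{\nu L}\theta\Big). \tag{4}$$

These losses are $\beta$-smooth. Gradients and oracle noise are both multiplied by $\nu$.

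## B Proofs

### B.1 Proof of Theorem 2

The real parts of the profile will multiply the hidden signal. The imaginary parts will multiply a public direction $y$, along which the target makes no progress.

**Construction.** Let $z^\star$ be the optimal profile at precision $C\varepsilon$. Write $\bar z_k=z_k^\star/M=a_k+\mathrm ia_k'$, so that $|\bar z_k|\le1$. Take a chain with $n=1$ and write $P=P_1$. For $y\in\mathbb R$ and $y_-=\max(-y,0)$, define

$$F_k(x,y)=A\big[Q(x)+q(y_-)\big]+V+a_kX+a_k'Y,$$

where
$$X=\chi(y_-)P,\qquad Y=\chi(y_-)(y-Z\sin y),\qquad V=8\chi(y_-)Z\big(1+\cos(y/2)\big).$$

By Lemma 2, all $F_k$ are $L$-smooth for a universal $L$, and
$$\|\nabla X\|\le162,\qquad\|\nabla Y\|\le11,\qquad\|\nabla V\|\le84.$$

Only $Y$ can be negative. When it is, $Y\ge-3$ and $q(y_-)\ge7$. So $F_k\ge0$, with equality exactly when $Q=0$ and $y\le-6$.

**Heterogeneity.** We claim that at each point there is $\lambda\in[0,200]$ such that, for all $j,k$,

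$$\|\nabla F_j-\nabla F_k\|\le\lambda|\bar z_j-\bar z_k|,\qquad\|\nabla F_j\|\ge\lambda|\bar z_j|. \tag{5}$$

*Case 1: $y\le-2$.* All gradients are equal. Take $\lambda=0$.

*Case 2: $-2<y<-1$, or $y\ge-1$ and $x$ is steep.* The gradient of $Q+q(y_-)$ has norm at least $1$. Hence $\|\nabla F_j\|\ge500-84-200\ge200$. Take $\lambda=200$.

*Case 3: $y\ge-1$ and $x$ is flat.* Here
$$\nabla F_k=(A\nabla Q+a_k\nabla P,\ Ay_-+a_k').$$
Item 3 of Lemma 2 gives (5) with $\lambda=1$.

*Case 4: $y\ge-1$ and $x$ is final.* Take $\lambda=1-\cos y=2\sin^2(y/2)$. Then
$$\nabla F_k=\big(A\nabla Q,\ Ay_--4\sin(y/2)+\lambda a_k'\big).$$
Since $\sin(y/2)<0$ whenever $y_->0$, we have
$$|Ay_--4\sin(y/2)|\ge4|\sin(y/2)|\ge2\lambda.$$
Thus $\|\nabla F_j\|\ge\lambda$, and (5) holds.

Apply (4) with $\nu=2M\sqrt\varepsilon$ and $o=(0,J)$, where $J>0$ is chosen below. If $C\ge4\cdot200^2$, then (1) and (5) give
$$\|\nabla R_j-\nabla R_k\|^2\le4\varepsilon\lambda^2\Big(\frac{b_{jk}^2}{C\varepsilon}+c_{jk}|z_j^\star|^2\Big)\le b_{jk}^2+c_{jk}\|\nabla R_j\|^2 .$$

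Since $a_1'=0$, we have $F_1(o)\le9A(K+1)+47\le19AK$ for every $J$. The target's initial excess loss is therefore at most $\Delta$ for
$$K=\Big\lfloor\frac{\beta\Delta}{76ALM^2\varepsilon}\Big\rfloor,$$
and $K\ge1$ when $C$ is large enough.

**Hardness.** The oracle of client $k$ adds to $\nabla F_k$ the noise of the chain oracle, with $\varsigma_k=\sigma_k/\nu$. Assumption 2 holds, and
$$\mathcal I=\frac{4\varepsilon}{\sigma_{\rm nec}^2(C\varepsilon)},\qquad t_\star=\frac{\sigma_{\rm nec}^2(C\varepsilon)}{8\Lambda^2\varepsilon}.$$

Let $\mathcal R$ be the open set where $y>0$ and $x$ does not touch every link. On $\mathcal R$,
$$F_k=A(Q+9)+a_kP+a_k'y .$$
There, the oracle returns the answer of the chain oracle followed by the constant $a_k'$.

Suppose that $T<K\max(1,t_\star)$, and take $m$ as in Lemma 3. Consider the auxiliary run in which the algorithm receives these simpler answers at every point. In the variable $\theta$, this run does not depend on $J$. We can thus choose $J$ so large that, with probability at least $3/4$, all its queries and its output have $y>0$.

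By Lemma 3, the auxiliary run stays in $\mathcal R$ with probability at least $1/2$. On this event it coincides with the true run driven by the same randomness.

No point of $\mathcal R$ is final, so Cases 2 and 3 give $\|\nabla F_1\|\ge1/M$ on $\mathcal R$. Therefore
$$\mathbb E\|\nabla R_1(\hat\theta)\|^2\ge\frac{\nu^2}{2M^2}=2\varepsilon$$
on average over the keys, and hence for some choice of keys. A successful algorithm needs $T\ge K\max(1,t_\star)$, which is the claim for $C$ large enough. ∎

### B.2 Proof of Theorem 3

We combine two chains. In the first, each client has its own key in every link. The private gradients are orthogonal, which corresponds to $c=2$, and clients cannot pool their samples. The second chain is common to all clients and has slope $\sqrt\gamma$, which brings the heterogeneity below $2$. It has $1/\gamma$ times more links, and pooling speeds up each of them by a factor $N\gamma$. This produces the speed-up $N\gamma^2$.

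**Construction.** Choose the indices and the slope as follows:

- if $c\ge3/2$, let $s(k)=k$ and $\gamma=\max\{2(2-c)_+,N^{-1/2}\}$;
- if $c<3/2$, let $s(k)=1$ and $\gamma=1$.

In both cases $\gamma\le1$ and $1\le N\gamma^2\le4S$.

Fix an integer $p\ge1$ and put $\tau=20Ap$. The first chain $(Q,P_1,\dots,P_N)$ has $K=10p$ links and variable $x$. The second, independent chain $(Q',P')$ has $K'=\lceil p/\gamma\rceil$ links and $n=1$. Set

$$H(x')=\gamma\,(AQ'+P')(x'/\sqrt\gamma),\qquad G(x,x')=AQ(x)+P_1(x)+H(x').$$

Both functions are non-negative and $O(1)$-smooth. Since $p\le\gamma K'\le2p$, Lemma 2 gives

$$H\le19Ap+\|\nabla H\|^2,\qquad G\le6\tau+\|\nabla G\|^2,\qquad H\ge Ap\ \Rightarrow\ \|\nabla H\|^2\ge\gamma. \tag{6}$$

The last implication holds because $H\le A/2$ at final points, while $\|A\nabla Q'+\nabla P'\|\ge1$ at all other points.

Define $\zeta(t)=1-\chi(t/(Ap))$, the open set $\Omega=\{Q>45p+9/2\}$, and

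$$\Phi(t)=\begin{cases}0&t\le\tau,\\ (t-\tau)^2/(2\tau)&\tau\le t\le2\tau,\\ t-3\tau/2&t\ge2\tau.\end{cases}$$

The unscaled losses are
$$F_k=\Phi(G)+\mathbb 1_\Omega\,\zeta(H)\,(P_{s(k)}-P_1).$$

**Smoothness.** By item 2 of Lemma 2, $Q\ne45p+9/2$ on $\{D<3\}$. So $\mathbb 1_\Omega$ is locally constant on a neighborhood of the supports of the $P_s$. Hence $\mathbb 1_\Omega(P_{s(k)}-P_1)$ is bounded, has a bounded gradient and is $O(1)$-smooth.

A non-negative $O(1)$-smooth function $f$ satisfies $\|\nabla f\|^2=O(f)$. Thus $\|\nabla G\|^2=O(\tau)$ wherever $\Phi'(G)$ varies. Since $\Phi'$ is $1/\tau$-Lipschitz and bounded by $1$, $\Phi(G)$ is $O(1)$-smooth. In the same way, $\zeta(H)$ is $O(1)$-smooth with a bounded gradient. So all $F_k$ are $L$-smooth for a universal $L$.

Near any point outside $\Omega$, we have $F_k=\Phi(G)$. On $\Omega$ we have $G>2\tau$, and $x$ is not final. There, writing $\zeta$ and $\zeta'$ for $\zeta(H)$ and $\zeta'(H)$,

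$$\begin{aligned}F_k&=AQ+(1-\zeta)P_1+\zeta P_{s(k)}+H-3\tau/2,\\ \nabla_xF_k&=A\nabla Q+(1-\zeta)\nabla P_1+\zeta\nabla P_{s(k)},\\ \nabla_{x'}F_k&=\big(1+\zeta'(P_{s(k)}-P_1)\big)\nabla H.\end{aligned} \tag{7}$$

Note that $|\zeta'(P_j-P_k)|\le62/A<1/4$ for all $j,k$. On $\Omega$, Lemma 2 also gives

$$\|\nabla_xF_k\|^2\ge\zeta^2+(1-\zeta)^2\ \text{ if $x$ is flat},\qquad\|\nabla_xF_k\|\ge A-\Lambda\ \text{ if $x$ is steep}. \tag{8}$$

**Heterogeneity.** All gradients are equal unless $c\ge3/2$, $x\in\Omega$ and $H>Ap$. Assume these conditions and let $j\ne k$. We have
$$\|\nabla_xF_j-\nabla_xF_k\|^2\le c\|\nabla_xF_j\|^2+\gamma/2 .$$
Indeed, if $x$ is flat, the left side is $2\zeta^2\le c\zeta^2+\gamma/2$. If $x$ is steep, it is at most $4\Lambda^2\le(A-\Lambda)^2$. In both cases (8) applies.

By (6), $\|\nabla H\|^2\ge\gamma$, so
$$\|\nabla_{x'}F_j-\nabla_{x'}F_k\|^2\le\tfrac1{16}\|\nabla H\|^2\le\tfrac9{16}\|\nabla H\|^2-\gamma/2\le c\|\nabla_{x'}F_j\|^2-\gamma/2 .$$
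Adding the two inequalities gives Assumption 3 with $b=0$. This is preserved by the scaling (4).

**Minimizers and PL condition.** On $\Omega$, (7) gives $F_k\ge\tau/2$. Hence every $F_k$ is non-negative and vanishes exactly on the non-empty set $\{G\le\tau\}$. Also, $F_k(0)\le90Ap+31+19Ap\le6\tau$. We claim that

$$F_k\le14\tau\|\nabla F_k\|^2. \tag{9}$$

On $\Omega$, item 5 of Lemma 2 with (6) and (7) gives $F_k\le6\tau+2\|\nabla F_k\|^2$. By (8), $\|\nabla F_k\|^2\ge1/2$. This proves (9) on $\Omega$.

Outside $\Omega$, we may assume that $G>\tau$. Then $\|\nabla G\|\ge1$. This follows from Lemma 2 if $x$ is not final. If $x$ is final, then $H>20Ap-A/2$, and it follows from (6). Two cases remain:

- if $G\le2\tau$, then $F_k=\frac\tau2\Phi'(G)^2\le\frac\tau2\|\nabla F_k\|^2$;
- if $G>2\tau$, then $\nabla F_k=\nabla G$, and $F_k\le G\le7\tau\|\nabla F_k\|^2$ by (6).

This proves (9).

**Hardness.** Apply (4) with $o=0$ and a scale $\nu$ chosen below. Add two independent noises to $\nabla F_k$:

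- in $x$, the noise of the first chain oracle, with $\varsigma_k^2=\sigma^2/(2\nu^2)$;
- in $x'$, $\sqrt\gamma$ times the noise of the second chain oracle at $x'/\sqrt\gamma$, with $\varsigma_k^2=\sigma^2/(2\gamma\nu^2)$.

After scaling, the total variance is at most $\sigma^2$. All amplitudes equal $1$. Put
$$\bar t=\frac{\sigma^2}{4\Lambda^2N\gamma^2\nu^2}.$$
The first chain has $t_\star\ge\bar t$, because at most $N\gamma^2$ clients share an index $s(k)$. The second has $t_\star=\gamma\bar t$.

Let $\mathcal R$ be the set of points that touch fewer than $5p$ links of the first chain and at most $K'/2$ links of the second. On $\mathcal R$ we have $Q\ge45p+9$ and $H\ge9Ap/2$. Near each of its points, therefore,
$$F_k=AQ+P_{s(k)}+H-3\tau/2 .$$
The oracle on $\mathcal R$ is thus the concatenation of the two chain oracles, the second one rescaled. Moreover, $F_1\ge\tau/2$ and $\|\nabla F_1\|\ge1$ on $\mathcal R$.

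Suppose that $T\le\frac p2\max(1,\bar t)$, and take $m$ large. Consider the auxiliary run that uses the concatenated oracles at every point. Apply Lemma 3 to each chain, treating the keys and noise of the other as part of the algorithm's randomness. With probability at least $1/2$, the run touches at most $p/2$ links of the first chain and at most $p/(2\gamma)\le K'/2$ links of the second. It then stays in $\mathcal R$ and coincides with the true run.

Hence, for some choice of keys, the output lies in $\mathcal R$ with probability at least $1/2$, and

$$\mathbb E\|\nabla R_1(\hat\theta)\|^2\ge\frac{\nu^2}2,\qquad\mathbb E[R_1(\hat\theta)]-R_1^\star\ge\frac{\nu^2L\tau}{4\beta}. \tag{10}$$

Since $N\gamma^2\le4S$, this holds for all $T$ up to a universal multiple of $p\,(1+\sigma^2/(S\nu^2))$.

**Choice of the parameters.** For (i), take
$$\nu^2=4\varepsilon,\qquad p=\Big\lfloor\frac{\beta\Delta}{480AL\varepsilon}\Big\rfloor.$$
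Every initial excess loss is at most $6\tau\nu^2L/\beta\le\Delta$, and the first bound in (10) equals $2\varepsilon$.

For (ii), take
$$p=\Big\lfloor\frac\beta{560AL\mu}\Big\rfloor,\qquad\nu^2=\frac{8\beta\varepsilon}{L\tau}=\Theta(\mu\varepsilon).$$
By (9),
$$R_k\le\frac{14L\tau}\beta\|\nabla R_k\|^2\le\frac1{2\mu}\|\nabla R_k\|^2,$$
so Assumption 4 holds. Every initial excess loss is at most $48\varepsilon\le\Delta$, and the second bound in (10) equals $2\varepsilon$.

In both cases $p\ge1$ for $C$ large enough, and the stated lower bounds follow. ∎

### B.3 Proofs of Properties 2 and 3

*Proof of Property 2.* Since $|\delta_j-\delta_k|\le\vartheta_{jk}$, the points $z_k=e^{\mathrm i\delta_k}$ satisfy
$$|z_j-z_k|^2\le2-2\cos\vartheta_{jk}\le\omega_{jk}.$$
They form a profile, which gives the second inequality.

For the first, let $z$ be a profile at precision $e^\pi\varepsilon$. We show that $|z_k|\ge e^{-\delta_k}$ and $\arg z_k\le\delta_k$ whenever $\delta_k<\pi/2$, by induction along a shortest path. Let $j$ precede $k$ on this path and write $\vartheta=\vartheta_{jk}$. Then $\omega_{jk}=4\sin^2(\vartheta/2)\le\vartheta^2$.

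If $|z_k|<e^{-\delta_k}$, then
$$|z_j-z_k|^2\le e^{-\pi}b_{jk}^2/\varepsilon+c_{jk}|z_k|^2\le e^{-2\delta_k}\vartheta^2 .$$
This gives $|z_j|<e^{-\delta_k}(1+\vartheta)\le e^{-\delta_j}$, a contradiction.

So $r=\min(|z_j|,|z_k|)$ is at least $e^{-\pi/2}$, and $|z_j-z_k|^2\le\omega_{jk}r^2$. If $\varphi$ is the angle between $z_j$ and $z_k$, we also have $|z_j-z_k|^2\ge4r^2\sin^2(\varphi/2)$. Thus $\varphi\le\vartheta$, which completes the induction.

It follows that $\operatorname{Re}z_k\ge e^{-\pi/2}\cos\delta_k$ for every $k$, and this proves the first inequality. ∎

*Proof of Property 3.* By Property 1, we may assume that $r=|z_k|\le1$. For $k\ne1$, the constraint between $k$ and $1$ reads
$$2\operatorname{Re}z_k\ge1+(1-c)r^2 .$$
If $c\ge1$, this gives $\operatorname{Re}z_k\ge(1-c/2)_+$, and the bound is attained on the unit circle. If $c\le1$, using $r\ge\operatorname{Re}z_k$ gives $\operatorname{Re}z_k\ge1/(1+\sqrt c)$, and the bound is attained on the real axis. Placing all peers at the same point satisfies the remaining constraints, which proves the formula.

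Since $(2-c)_+/4\le a\le(2-c)_+$ and $a\le1$, we obtain $\sigma_{\rm nec}^2=\Theta(\sigma^2/S)$.

If $c\ge2$, then $B=1$ and $\sigma_{\rm nec}=\sigma$. Otherwise, the Cauchy–Schwarz inequality gives
$$B^2\le(1+\sqrt2)^2N\sum_k\alpha_k^2\le6N\sigma_{\rm nec}^2/\sigma^2 .\qquad∎$$
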